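# All or Nothing: When Sparsity Makes Higher-order Graph Networks Cheap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph networks of order $k$ keep a feature for each of the $n^k$ tuples of nodes. Sparsity-aware variants keep fewer tuples and lose expressivity. We determine on which classes of graphs this loss can be avoided. We give a deterministic, permutation-equivariant algorithm that selects its own tuples and is at least as expressive as $L$ rounds of the $k$-dimensional Weisfeiler–Leman algorithm. For fixed $k$, $L$ and $\varepsilon>0$, it has constant depth and uses $O(n^{1+\varepsilon})$ tuples and messages on every nowhere dense class. On every other subgraph-closed class, and for every $k\ge3$, any algorithm built from joins and aggregations of tuples needs $\Omega(n^k)$ tuples to match a suitable constant number of rounds. This lower bound is unconditional and allows any depth and tuple length. Hence sparsity saves either almost the entire cost of higher-order expressivity or at most a constant factor.

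## 1 Introduction

Message-passing graph neural networks scale well, but they distinguish no more graphs than color refinement [1, 2]. Higher-order networks overcome this limit by following the $k$-dimensional Weisfeiler–Leman algorithm ($k$-WL), which colors $k$-tuples of nodes [1, 3, 4]. They store $n^k$ features for an $n$-node graph, even if the graph is a tree.

Morris, Rattan, Kiefer and Ravanbakhsh [5] set out to make this cost adapt to sparsity. Their $(k,s)$-LWL and the corresponding SpeqNets keep only the tuples that induce at most $s$ components. This has two limitations. Lowering $s$ loses expressivity, and the savings depend on small degrees: a star already has $\Omega(n^{k-1})$ connected $k$-tuples. The underlying question remains.

> On which graphs can an equivariant architecture have the expressivity of an order-$k$ network at a lower cost, and how low can that cost be?

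**Present work.** We answer this question for networks of any fixed depth, on all graph classes closed under subgraphs. Cost is measured in the model of *tuple programs*, which may create, discard and aggregate tuples according to the colors computed so far. The model contains the $k$-WL and its local and sparse variants.

We introduce the *adaptive Weisfeiler–Leman algorithm*, $(k,L)$-AWL. On all graphs, it is at least as expressive as $L$ rounds of the $k$-WL, both for whole graphs and for individual tuples (Theorem 1). On every nowhere dense class, it has almost linear cost and running time, without being told the class (Theorem 2). Such classes include planar graphs, graphs of bounded degree, and graphs excluding a fixed minor or topological minor.

On every other subgraph-closed class, no tuple program improves on the dense algorithm by more than a constant factor (Theorem 3). This applies, for example, to 2-degenerate graphs, which have fewer than $2n$ edges. Finally, we derive sparse networks that approximate every continuous function within the power of the dense ones (Theorem 4).

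| Subgraph-closed class | Cost | Depth |
|---|---|---|
| Bounded expansion | $O(n)$ | $O(\log n)$ |
| Nowhere dense | $O(n^{1+\varepsilon})$ | $O(1)$ |
| Any other, for $k\ge3$ and large enough $L$ | $\Theta(n^k)$ | unrestricted |

*Table 1: The cost of matching $L$ rounds of the $k$-WL, for fixed $k$ and $L$.*

### 1.1 Related work

**Scalable higher-order networks.** Earlier architectures restrict the messages [6], restrict the tuples or sets by their number of components [5, 7], or add finitely many homomorphism counts as features [8]. Complete invariants are available on minor-closed classes [9], with much better bounds for planar graphs [10, 11]. That approach cannot be expected to cover nowhere dense classes, some of which have an isomorphism problem as hard as the general one. To our knowledge, no almost linear-time invariant refining every fixed level of the hierarchy was known for these classes. Tuple programs are a form of relational algebra with aggregation [12]. Letting refinement choose the objects it colors is also the idea of Deep Weisfeiler Leman [13].

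**Logic on sparse graphs.** Grohe, Kreutzer and Siebertz [14] decide any fixed first-order property in almost linear time on nowhere dense classes. We adopt their alternation of neighborhood covers and node deletions, and Lemma 4 adapts their analysis of the splitter game. Their theorem does not give ours, for two reasons. Their covers and deletions depend on arbitrary choices, which an equivariant algorithm cannot make. Also, a Weisfeiler–Leman color records unboundedly many counts, so no fixed formula describes it. General counting formulas are in fact hard to evaluate on trees [15].

Canonical splitter strategies were obtained by model theory in [16]. Ours is explicit and uses rounded random walks, as in local clustering [17]. Our covers combine the peeling of Barenboim and Elkin [18], used for parallel model checking in [19], with a merging step similar to fraternal augmentation [20]. We rely on the connection between refinement and homomorphism counts [21–24].

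**Lower bounds.** Recent work proves lower bounds for deciding stable $k$-WL equivalence exactly [25, 26]. Those bounds do not apply to algorithms that may distinguish more graphs. Our construction combines Cai–Fürer–Immerman graphs [27], in the form analyzed by Roberson [28], with the low-congestion embeddings used for conjunctive queries [29, 30]. Bounding a computation through its orbits is standard for choiceless algorithms [31].

## 2 Preliminaries

Let $[n]=\{1,\dots,n\}$, and let $\{\!\{\cdots\}\!\}$ denote a multiset.

**Graphs.** Graphs are finite and simple. Nodes may carry labels from an arbitrary set, and membership in a graph class ignores the labels. We write $n=|V(G)|$. The *atomic type* $\operatorname{atp}(\mathbf v)$ of a tuple records the labels of its entries and the equalities and adjacencies between them. The number of homomorphisms from $F$ to $G$ is $\hom(F,G)$. The *$p$-subdivision* of a graph inserts exactly $p$ new nodes into every edge.

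**Sparse classes.** A class $\mathcal C$ is *nowhere dense* if, for every $p\ge0$, the $p$-subdivision of some complete graph is not a subgraph of any member of $\mathcal C$.

Given a linear order on $V(G)$, a node $u$ is *weakly $r$-reachable* from $v$ if $u$ is the smallest node on some $v$–$u$ path of length at most $r$. The number $\operatorname{wcol}_r(G)$ is the least $w$ such that, for some order, every node weakly $r$-reaches at most $w$ nodes. A class has *bounded expansion* if $\operatorname{wcol}_r$ is bounded on it for every $r$. We use two theorems of Nešetřil and Ossona de Mendez; see [20, 14].

**Fact 1.** If $\mathcal C$ is nowhere dense, then for all $r$ and $\delta>0$ we have $\operatorname{wcol}_r(G)=O(n^\delta)$ on $\mathcal C$.

**Fact 2.** If $\mathcal C$ is nowhere dense, then for every $R$ there are a number $s$ and a function $N$ with the following property. For every set $U$ of $N(m)$ nodes of a graph $G\in\mathcal C$, there is a set $Z$ of at most $s$ nodes such that some $m$ nodes of $U\setminus Z$ have pairwise distance greater than $R$ in $G-Z$.

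### 2.1 Refinement algorithms

**The $k$-WL.** Let $k\ge2$. As in [5], we use the oblivious variant. Let $\phi_j(\mathbf v,w)$ be $\mathbf v$ with its $j$th entry replaced by $w$. Put $C^k_0(\mathbf v)=\operatorname{atp}(\mathbf v)$ and
$$
C^k_{i+1}(\mathbf v)=\Bigl(C^k_i(\mathbf v),\ \bigl(\{\!\{C^k_i(\phi_j(\mathbf v,w)):w\in V(G)\}\!\}\bigr)_{j\in[k]}\Bigr).
$$
Colors are formal objects and can be compared across graphs. Two graphs are *distinguished in $L$ rounds* if their multisets of $C^k_L$-colors differ.

**Fact 3** ([21, 22, 24]). If $F$ has treewidth less than $k$ and $\hom(F,G)\ne\hom(F,H)$, then the $k$-WL distinguishes $G$ and $H$ in $|V(F)|$ rounds.

**Tuple programs.** A *table* has finitely many named columns. Its *rows* are distinct tuples of nodes, and each row has a color. A *tuple program* starts with four tables: the empty tuple, the labeled nodes, the ordered edges, and a set $Q\subseteq V(G)^k$ of *queries*. The queries are the tuples for which an output is wanted. Unless stated otherwise, $Q=\emptyset$.

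Each step creates a table from earlier ones, whose columns may be renamed, by one of four operations.

1. **Map.** Recolor or delete each row by an arbitrary function of its color and of the equalities between its entries. Columns may be duplicated.
2. **Join.** Combine all pairs of rows from two tables that agree on the common columns. The new color is the pair of old colors.
3. **Union.** Unite two tables with the same columns. The new color is the pair of old colors, with a blank for a missing one.
4. **Aggregate.** Project a table onto some of its columns. The new color is the multiset of colors of the rows with that projection.

The *depth* is the number of steps. The *cost* is the total number of rows in all tables, so it counts both features and messages. The *graph output* is the color of the empty tuple in a designated table, and the *query outputs* are colors of the rows of $Q$. Every operation commutes with isomorphisms, so programs are equivariant.

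For example, a message-passing layer joins the node table with the edge table and aggregates. A fixed number of rounds of the $k$-WL costs $O(n^k)$. With constantly many steps and $O(|T|)$ new rows, a program can attach to each row of a table $T$ its atomic type, the number $n$, or the color of a subtuple in another table. It can likewise attach counts, sums and maxima over groups of rows.

An algorithm *dominates $L$ rounds of the $k$-WL* if two conditions hold. Graphs with equal graph outputs are not distinguished in $L$ rounds. Queries with equal outputs, possibly in different graphs, have equal $C^k_L$-colors.

## 3 The $(k,L)$-AWL algorithm

The algorithm covers the graph by clusters of small radius and small overlap. In each cluster it names a few nodes, removes them, and recurses. It then passes messages back up the recursion. Whenever there is a tie, it keeps all candidates.

Fix $k\ge2$, $L\ge0$ and a rational $\varepsilon>0$. Let $r=(k+1)2^L$, let $q$ be least with $2^{q-1}\ge r$, and let $R=3^{q+1}$. The algorithm makes *attempts* $\ell=1,2,\dots$ until one succeeds. Attempt $\ell$ uses the parameters
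$$
\eta=\frac1{2\ell R(R+1)},\qquad
\kappa=\frac{\ell(R+1)}{\eta},\qquad
\gamma=\ell\,2^{q+1}+1,\qquad
b=1+\bigl\lceil n^{\varepsilon/(2\gamma)}\bigr\rceil .
$$

**Peeling.** Let $\Gamma$ be a graph on at most $n$ nodes with a loop added at every node. A loop contributes one to the degree. In each round, remove all nodes whose degree in the remaining graph is at most $b$ times its average degree. Less than a $1/b$ fraction of the nodes survives a round, so $\lceil2\gamma/\varepsilon\rceil$ rounds remove everything. The *height* of a node is the round in which it is removed. Write $z\to u$ if $z$ and $u$ are adjacent in $\Gamma$ and $u$ is at least as high as $z$. In particular, $u\to u$.

**Clusters.** Let $A\subseteq V(G)$. For $u\in A$, put $Y_0(u)=\{u\}$, and let $\Gamma_0$ be $G[A]$ with loops. For $i\ge1$, let $\Gamma_i$ be the graph on $A$ in which $z$ and $u$ are adjacent if $Y_i(z)$ meets $Y_i(u)$. For $i=0,\dots,q$, peel $\Gamma_i$ and put
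$$
Y_{i+1}(u)=\bigcup_{z\to u\text{ in }\Gamma_i}Y_i(z).
$$
The *cluster* of $u$ in $A$ is $X_A(u)=Y_{q+1}(u)$. Call $u$ an *$i$-home* of $v$ if $u$ has maximum height in $\Gamma_i$ among the nodes $z$ with $v\in Y_i(z)$. A *home* is a $q$-home. Every node of $A$ has at least one home.

**Lemma 1.** Every node of $X_A(u)$ has distance at most $R$ from $u$ in $G[X_A(u)]$. If $u$ is a home of $v$, then $X_A(u)$ contains the ball of radius $r$ around $v$ in $G[A]$.

*Proof.* The set $Y_1(u)$ consists of $u$ and some of its neighbors. For $i\ge1$, the set $Y_{i+1}(u)$ is the union of $Y_i(u)$ and sets $Y_i(z)$ that meet it. So each step at most triples the radius, which proves the first claim.

Let $i\ge1$ and let $u$ be an $i$-home of $v$. Every $z$ with $v\in Y_i(z)$ satisfies $z\to u$. Hence $Y_{i+1}(u)$ contains every set $Y_i(z)$ that contains $v$.

We show by induction that $Y_{i+1}(u)$ contains the ball of radius $2^{i-1}$ around $v$. For $i=1$, this holds because both ends of any edge lie in a common set $Y_1(z)$. For $i>1$, let $v'$ be in the ball, and choose $x$ within distance $2^{i-2}$ of both $v$ and $v'$. If $z$ is an $(i-1)$-home of $x$, then $Y_i(z)$ contains $v$ and $v'$. Thus $v'\in Y_{i+1}(u)$. ∎

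**Hubs.** Let $X=X_A(u)$. The *parents* of $v\in X$ are its neighbors in $G[X]$ that are one step closer to $u$. The *descent* from $v$ moves to a uniformly random parent until it reaches $u$. Let $\pi(v,z)$ be the probability that it visits $z$.

The algorithm computes a rounded version of $\pi$ deterministically. It sets $\tilde\pi(u,z)=[z=u]$. For $v\ne u$, it obtains $\tilde\pi(v,z)$ by rounding
$$
[z=v]+\operatorname*{mean}_{v'\text{ parent of }v}\tilde\pi(v',z)
$$
down to a multiple of $\eta$. The set of *hubs* of $v$ is $K_{X,u}(v)=\{z:\tilde\pi(v,z)>0\}$.

The function $\pi$ satisfies the same recursion without rounding, so $0\le\pi-\tilde\pi\le R\eta$. Moreover, $\sum_z\pi(v,z)\le R+1$. Therefore
$$
v\in K_{X,u}(v),\qquad |K_{X,u}(v)|\le\frac{R+1}{\eta},\qquad \pi(v,z)\le R\eta\ \text{ for }z\notin K_{X,u}(v).\tag{1}
$$

**Contexts.** A *context* is a tuple $\sigma$ of nodes, with an associated *arena* $A_\sigma\subseteq V(G)$. The only context of level $0$ is the empty tuple $\rho$, with arena $V(G)$.

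Let $\sigma=(u_1,\mathbf s_1,\dots,u_{j-1},\mathbf s_{j-1})$ be a context of level $j-1<\ell$, obtained through the clusters $X_1\supseteq\dots\supseteq X_{j-1}$. For each $u_j\in A_\sigma$, put
$$
X_j=X_{A_\sigma}(u_j),\qquad D=X_j\cap\bigcup_{i\le j}K_{X_i,u_i}(u_j).
$$
By (1), we have $u_j\in D$ and $|D|\le\kappa$. For every $\mathbf s_j\in D^\kappa$ that lists all of $D$, the tuple $\tau=(\sigma,u_j,\mathbf s_j)$ is a context of level $j$. We call it a *child* of $\sigma$. Its arena is $A_\tau=X_j\setminus D$.

The attempt *succeeds* if no context of level $\ell$ has a nonempty arena. Each level removes a node, so attempt $n$ always succeeds.

**Colors.** After a successful attempt, colors are computed from level $\ell$ back to level $0$. Let $\mathbf v$ be a query or a single node. For $u\in A_\sigma$, let $h(u,\mathbf v)$ be the set of indices $i$ such that $v_i\in A_\sigma$ and $u$ is a home of $v_i$ in $A_\sigma$. Define
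$$
\begin{aligned}
\chi(\sigma,\mathbf v)&=\bigl\{\!\bigl\{\bigl(\operatorname{atp}(\tau,\mathbf v),\,h(u,\mathbf v),\,\chi(\tau),\,\chi(\tau,\mathbf v)\bigr):\ \tau=(\sigma,u,\mathbf s)\text{ a child},\ h(u,\mathbf v)\ne\emptyset\bigr\}\!\bigr\},\\
\chi(\sigma)&=\{\!\{\chi(\sigma,v):v\in A_\sigma\}\!\}.
\end{aligned}\tag{2}
$$
If no entry of $\mathbf v$ lies in $A_\sigma$, then $\chi(\sigma,\mathbf v)$ is empty and is not stored. The graph output is $(\ell,\chi(\rho))$. The output of a query $\mathbf v$ is $(\ell,\chi(\rho),\chi(\rho,\mathbf v))$.

### 3.1 Expressivity

Although the algorithm may never visit most $k$-tuples, it loses none of the information that the $k$-WL collects from them.

**Theorem 1.** On all labeled graphs, the $(k,L)$-AWL dominates $L$ rounds of the $k$-WL.

#### 3.1.1 Proof of Theorem 1

We show that the colors in (2) determine homomorphism counts from an infinite family of patterns, and that these counts determine the $k$-WL colors.

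A *pattern* of level $j$ is a graph $F$ with no path on more than $r$ vertices, together with two kinds of constraints. Each vertex has a *list* of atomic types. In addition, there is a set of *pins* $(i,x)$, where $i$ is an index and $x\in V(F)$. The size of $F$ is unrestricted.

For a context $\sigma$ of level $j$, let $\hom_\sigma(F,\mathbf v)$ count the homomorphisms $f\colon F\to G[A_\sigma]$ such that $\operatorname{atp}(\sigma,f(x))$ is in the list of $x$ for every $x$, and $f(x)=v_i$ for every pin $(i,x)$.

**Lemma 2.** Fix $\ell$ and a pattern $F$ of level $j$. Over all graphs on which attempt $\ell$ succeeds, $\hom_\sigma(F,\mathbf v)$ is a function of $\chi(\sigma)$ and $\chi(\sigma,\mathbf v)$. If $F$ has no pins, it is a function of $\chi(\sigma)$.

*Proof.* We use downward induction on $j$. At level $\ell$ the arena is empty, so the count is $1$ if $F$ is empty and $0$ otherwise.

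Let $j<\ell$. First suppose that $F$ is connected and has a pin $(i,x)$. We show that $\chi(\sigma,\mathbf v)$ alone determines the count. If no member of this multiset has $i\in h(u,\mathbf v)$, then $v_i\notin A_\sigma$ and the count is $0$. Otherwise take such a member, arising from a child $\tau=(\sigma,u,\mathbf s)$. Let $D$ be the set listed by $\mathbf s$. Every counted homomorphism has its image within distance $r$ of $v_i$ in $G[A_\sigma]$. By Lemma 1, the image lies in $X_{A_\sigma}(u)=D\mathbin{\dot\cup}A_\tau$.

Classify the homomorphisms $f$ by their restriction $\psi$ to $f^{-1}(D)$, naming each node of $D$ by its first position in $\mathbf s$. The type $\operatorname{atp}(\tau,\mathbf v)$ determines which partial maps $\psi$ respect the edges, lists and pins on their domain.

For each such $\psi$, form a pattern $F_\psi$ of level $j+1$ by deleting the domain of $\psi$ and the pins on it. The new list of a remaining vertex $y$ imposes its old list, as well as adjacency to $\psi(y')$ for every deleted neighbor $y'$. Both are conditions on $\operatorname{atp}(\tau,f(y))$. Then
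$$
\hom_\sigma(F,\mathbf v)=\sum_\psi\hom_\tau(F_\psi,\mathbf v).
$$
By induction, the chosen member of $\chi(\sigma,\mathbf v)$ determines this sum.

If $F$ is connected and has no pins, pin one vertex to a node $v$ and sum over $v\in A_\sigma$. By the previous case, $\chi(\sigma)$ determines the result. For a general pattern, multiply the counts of its components. ∎

*Proof of Theorem 1.* We use the interpolation argument of [21]. Fix graphs $G$ and $H$. Consider graphs with lists of labels in which every index in $[k]$ is pinned to exactly one vertex, and every path of unpinned vertices has fewer than $2^i$ vertices. Let $\mathcal A_i$ be the real span of their counts, viewed as functions on $V(G)^k\mathbin{\dot\cup}V(H)^k$.

The space $\mathcal A_i$ contains the constant $1$. It is closed under products: identify the vertices that are pinned by the same index and intersect their lists. If this creates a loop, the product is zero. By polynomial interpolation, if $\mathcal A_i$ separates tuples of different $C^k_i$-colors, then it contains the indicator function of each color.

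The space $\mathcal A_0$ separates atomic types. If $g\in\mathcal A_i$, then the function
$$
\mathbf v\longmapsto\sum_w g(\phi_j(\mathbf v,w))
$$
lies in $\mathcal A_{i+1}$. Indeed, it is obtained by moving pin $j$ to a new isolated vertex, which unpins at most one vertex. Applying this to indicator functions shows inductively that $\mathcal A_i$ contains the indicator of every $C^k_i$-color.

Paths in the graphs defining $\mathcal A_L$ have at most $k+(k+1)(2^L-1)<r$ vertices, so these graphs are patterns of level $0$. By Lemma 2, queries with equal outputs agree on all of $\mathcal A_L$. Hence they have equal $C^k_L$-colors.

Finally, summing a count over all $\mathbf v$ removes the pins. By Lemma 2, graphs with equal graph outputs therefore have equally many tuples of each color. ∎

### 3.2 Asymptotic running time

In the next result, the hidden constants depend on $k$, $L$, $\varepsilon$ and the class.

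**Theorem 2.** Let $\mathcal C$ be nowhere dense. On $\mathcal C$, the $(k,L)$-AWL makes boundedly many attempts. Each is a tuple program of constant depth, and the total cost and running time are
$$
O\bigl(n^{\varepsilon}(n+|Q|)\bigr).
$$
If $\mathcal C$ has bounded expansion, the variant with $b=2$ has depth $O(\log n)$ and cost $O(n+|Q|)$.

As usual, the running time assumes that colors are renamed to integers, jointly on the graphs being compared. The proof of Theorem 1 does not use the value of $b$, so it covers the variant too.

#### 3.2.1 Proof of Theorem 2

Put $w=\operatorname{wcol}_{4R}(G)$ and $d=(2bw)^{2^{q+1}}$. We first show that keeping all ties does not make the clusters overlap much.

**Lemma 3.** For every $A\subseteq V(G)$, each node lies in $X_A(u)$ for at most $d$ nodes $u$. A program computes the clusters and homes at cost $O(d|A|)$.

*Proof.* Let $d_i$ be the maximum, over $v$, of the number of nodes $u$ with $v\in Y_i(u)$. Thus $d_0=1$. For the analysis, fix an order witnessing $w$, and let $m(u)$ be the smallest node of $Y_i(u)$.

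Suppose that $z$ and $u$ are adjacent in $\Gamma_i$ and that $m(u)\le m(z)$. There is a path of length at most $4R$ from $m(z)$ to $m(u)$ inside $Y_i(z)\cup Y_i(u)$. So $m(u)$ is weakly $4R$-reachable from $m(z)$. For fixed $z$, this leaves at most $w$ choices of $m(u)$, and then at most $d_i$ choices of $u$. Hence every subgraph of $\Gamma_i$ has average degree at most $2wd_i$.

When $z$ is peeled, every $u$ with $z\to u$ is still present. So there are at most $2bwd_i$ such nodes. It follows that $d_{i+1}\le2bwd_i^2$, and thus $d_i\le(2bw)^{2^i-1}$. This proves the first claim.

For $i\ge1$, the program obtains $\Gamma_i$ by projecting the table of triples $(v,z,u)$ with $v\in Y_i(z)\cap Y_i(u)$. It obtains $Y_{i+1}$ from the triples with $v\in Y_i(z)$ and $z\to u$. Both tables are joins with at most $d|A|$ rows.

Round $t$ of peeling handles at most $|A|/b^{t-1}$ nodes, and at most $2wd_i$ times as many edges. The table of heights is assembled by unions, starting with the last round. Since $b\ge2$, these costs form geometric sums of total $O(wd_i|A|)$. Homes are found by taking a maximum for each $v$. ∎

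Next we show that the recursion is shallow.

**Lemma 4.** If $\mathcal C$ is nowhere dense, there is an $\ell_0$, depending only on $\mathcal C$ and $R$, such that attempt $\ell_0$ succeeds on every graph in $\mathcal C$.

*Proof.* Take $s$ and $N$ from Fact 2, and let $\ell=\ell_0=\max\{N(2s+2),2s+2\}$. Suppose that a context of level $\ell$ exists, with centers $u_1,\dots,u_\ell$ and clusters $X_1\supseteq\dots\supseteq X_\ell$. The centers are distinct, because each is removed from the next arena. By Fact 2, there are a set $Z$ of at most $s$ nodes and indices
$$
i_1<j_1<i_2<j_2<\dots<i_{s+1}<j_{s+1}
$$
whose centers avoid $Z$ and have pairwise distance greater than $R$ in $G-Z$.

For $t=s+1,s,\dots,1$, we choose a path $P_t$ of length at most $R$ from $u_{j_t}$ to $u_{i_t}$ in $X_{i_t}$, disjoint from the paths already chosen. Those paths have at most $\ell(R+1)$ nodes in total. They lie in the arena of level $j_t$, so they avoid $K_{X_{i_t},u_{i_t}}(u_{j_t})$. By (1), the descent from $u_{j_t}$ in $X_{i_t}$ meets them with probability at most
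$$
\ell(R+1)\cdot R\eta=\tfrac12 .
$$
So some outcome of the descent can serve as $P_t$.

One of these $s+1$ disjoint paths avoids $Z$, which contradicts the choice of the centers. ∎

*Proof of Theorem 2.* By Lemma 4, it suffices to consider one attempt $\ell\le\ell_0$. All contexts of a level are processed at once, by adding the columns of $\sigma$ to each table. The number of columns is bounded. The number of steps is constant, because peeling takes constantly many rounds.

Let $\Lambda=(d\kappa^\kappa)^\ell$. By Lemma 3 and induction, each node lies in the arenas of at most $(d\kappa^\kappa)^j$ contexts of level $j$. It therefore lies in at most $\Lambda$ arenas and at most $\Lambda$ clusters per level. The tables of one level are computed as follows.

- **Edges.** Join the membership table of the arenas, or of the clusters, with the edge table. Delete the rows whose other end lies outside. This creates $O(\Lambda|E(G)|)$ rows.
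- **Clusters and homes.** By Lemma 3, these cost $\sum_\sigma O(d|A_\sigma|)=O(\Lambda n)$.
- **Hubs.** Distances and the values $\tilde\pi$ are propagated along the edges of each cluster for $R$ rounds. By (1), each node holds boundedly many nonzero values. This costs $O(\Lambda(n+|E(G)|))$.
- **Children.** For each pair $(\sigma,u_j)$, joins with the hub tables yield boundedly many candidates for $D$. Self-joins then list $D^\kappa$. The equality pattern and $|D|$ identify the tuples that list all of $D$. A join with the cluster table, followed by deleting the nodes of $D$, gives the new arenas. This costs $O(\Lambda n)$.
- **Colors.** Join the nodes and queries with the home table, one entry at a time, and then with the children. Attach the four components in (2) and aggregate. Every row consists of a node or query, a cluster containing one of its entries, and one of at most $\kappa^\kappa$ lists. This costs $O(\Lambda(n+|Q|))$.

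Since $|E(G)|\le wn$, the total cost is
$$
O\bigl(w\Lambda(n+|Q|)\bigr)=O\bigl((bw)^\gamma(n+|Q|)\bigr).
$$
We have $b^\gamma=O(n^{\varepsilon/2})$, and Fact 1 gives $w^\gamma=O(n^{\varepsilon/4})$. Each operation can be carried out by sorting, and the maps use only arithmetic on $O(\log n)$-bit integers. The remaining factor $n^{\varepsilon/4}$ absorbs this overhead.

If $\mathcal C$ has bounded expansion and $b=2$, then $bw$ is bounded and peeling takes $O(\log n)$ rounds. The same estimate gives linear cost. ∎

### 3.3 Optimality

The next result shows that neither nowhere denseness nor the bound on the number of rounds can be dropped.

**Theorem 3.** Let $k\ge3$, and consider either of the following settings.

(a) The class $\mathcal C$ is closed under subgraphs and is not nowhere dense, and $L$ is a sufficiently large constant depending on $k$ and $\mathcal C$.

(b) The class $\mathcal C$ consists of the graphs of maximum degree at most a suitable $\Delta(k)$, and $L=\Theta(\log n)$ with a sufficiently large constant.

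For infinitely many $n$, there are unlabeled graphs $G,H\in\mathcal C$ with at most $n$ nodes such that:

1. the $k$-WL distinguishes $G$ and $H$ in $L$ rounds;
2. every tuple program with different graph outputs on $G$ and $H$ has cost $\Omega(n^k)$ on one of them.

The program may depend on $G$ and $H$, and may have any depth and any number of columns. Theorems 1–3 together give the dichotomy.

**Corollary 1.** For every subgraph-closed class $\mathcal C$ and every $k\ge3$, the following are equivalent.

1. The class $\mathcal C$ is nowhere dense.
2. For all $L$ and $\varepsilon>0$, a single program of cost $O(n^{1+\varepsilon})$ dominates $L$ rounds of the $k$-WL on $\mathcal C$.
3. For all $L$, there are programs $\Pi_n$ of cost $o(n^k)$ that dominate $L$ rounds of the $k$-WL on the members of $\mathcal C$ with at most $n$ nodes.

#### 3.3.1 Proof of Theorem 3

Let $B$ be a connected graph with at least one edge, and let $I$ be a nonempty finite set of *positions*. Assign a set $I_z\subseteq I$ to each $z\in V(B)$. We require that the sets
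$$
B_\alpha=\{z:\alpha\in I_z\},\qquad\alpha\in I,
$$
are nonempty, induce connected subgraphs, and intersect pairwise. Let $E(z)$ be the set of edges at $z$. Fix $M\ge2$ and $p\ge0$.

**Construction of $G$ and $H$.** Take the nodes $(z,S,a)$, where $z\in V(B)$, the set $S\subseteq E(z)$ has even size, and $a\in\mathbb Z_M^{I_z}$. Join $(z,S,a)$ and $(z',S',a')$ if:

- $zz'$ is an edge of $B$;
- this edge lies in both or in neither of $S$ and $S'$;
- $a$ and $a'$ agree on $I_z\cap I_{z'}$.

Let $G$ be the $p$-subdivision of this graph. For $y\in V(B)$, define $H^y$ in the same way, except that the sets $S$ at $y$ have odd size.

A node $(z,S,a)$ *uses* the positions in $I_z$. A subdividing node uses the positions of both ends of its edge. A tuple uses all positions of its entries, and *avoids* the others.

Let $P$ be a path from $y$ to $y'$ in $B$. Replacing each set $S$ at $z$ by $S\mathbin\triangle(E(P)\cap E(z))$ gives an isomorphism
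$$
\theta_P\colon H^y\to H^{y'}
$$
that preserves the positions used. If $P$ lies in $B_\alpha$, then $\theta_P$ fixes every node that avoids $\alpha$. All the graphs $H^y$ are thus isomorphic. Let $H$ be one of them.

**Lemma 5.** If $F$ is the $p$-subdivision of $B$, then $\hom(F,G)>\hom(F,H)$.

*Proof.* We follow [28]. Both $G$ and $H$ project homomorphically onto $F$. Fix a homomorphism $\psi\colon F\to F$ and count its lifts. A lift consists of a choice of the vectors $a$ and an independent choice of the sets $S$.

The conditions on the vectors are the same for $G$ and $H$. The conditions on the sets form a linear system over $\mathbb F_2$. It is homogeneous for $G$ and has the same left-hand side for $H$. Hence $\psi$ has at least as many lifts to $G$ as to $H$.

The identity lifts to $G$, by taking empty sets and zero vectors. In a lift to $H$, every edge of $B$ would lie in zero or two of the chosen sets, while the sizes of these sets have an odd sum. So the identity has no lift to $H$. ∎

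**Lemma 6.** A program of cost less than $M^{|I|}$ on both $G$ and $H$ has the same graph output on both.

*Proof.* The group $\mathbb Z_M^I$ acts on each graph by automorphisms, shifting the vectors $a$. Every table is invariant under this action. A tuple that uses all of $I$ has an orbit of size $M^{|I|}$. Hence no table contains such a row, in $G$ or in any $H^y$.

For $y\in B_\alpha$, the nodes avoiding $\alpha$ are the same in $G$ and $H^y$, and they induce the same subgraph. We prove the following by induction along the program.

> For every table, every $\alpha\in I$, every $y\in B_\alpha$ and every tuple $\mathbf t$ avoiding $\alpha$, the presence and color of $\mathbf t$ are the same in $G$ and $H^y$.

This holds for the initial tables. Maps, joins and unions preserve it, because subtuples of $\mathbf t$ also avoid $\alpha$.

Consider an aggregation. Group the rows that project to $\mathbf t$ by the set $J$ of positions they use. It suffices to show that each group contributes the same multiset of colors in $G$ and $H^y$. For $J=I$, both groups are empty.

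Otherwise, choose $\beta\in I\setminus J$ and $y'\in B_\alpha\cap B_\beta$. The induction hypothesis for $\beta$ and $y'$ shows that the contributions in $G$ and $H^{y'}$ agree. Let $P$ be a path from $y$ to $y'$ in $B_\alpha$. The isomorphism $\theta_P$ fixes $\mathbf t$ and preserves $J$. By equivariance, the contributions in $H^{y'}$ and $H^y$ agree as well. This completes the induction.

The empty tuple avoids every position, so the graph outputs are equal. ∎

*Proof of Theorem 3.* Let $I=[k]\times[2]$. Start $B$ with the vertices $x\in[k]$, and put $I_x=\{(x,1),(x,2)\}$. For all $x<y$, $\alpha\in I_x$ and $\beta\in I_y$, add a path from $x$ to $y$ with three new inner vertices. Assign them, in this order, the sets
$$
\{\alpha\},\qquad\{\alpha,\beta\},\qquad\{\beta\}.
$$
The sets $B_\alpha$ are connected and intersect pairwise. Every subdivision of $B$ has treewidth less than $k$: use the bag $[k]$, and decompose each path with bags of size three.

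(a) Choose $p$ such that $\mathcal C$ contains the $p$-subdivision of every complete graph, and hence of every graph. Then $G,H\in\mathcal C$. The two ends of any edge of $B$ together carry at most two positions, so $G$ and $H$ have $n=\Theta(M^2)$ nodes. By Lemma 5 and Fact 3, the $k$-WL distinguishes them in a number of rounds independent of $M$. By Lemma 6, separating them costs at least $M^{2k}=\Omega(n^k)$.

(b) Take $M=2$ and $p=0$. Replace each position by $e$ copies. Replace each edge of $B$ by a path of $e$ edges, along which the larger of the two position sets shrinks to the smaller one by one position at a time. The sets $B_\alpha$ remain connected and pairwise intersecting.

The degrees of $G$ and $H$ are now bounded in terms of $k$. Summing a geometric series along each path gives $n=\Theta(4^e)$. The base graph has $O(e)$ vertices, so $O(\log n)$ rounds distinguish $G$ and $H$. Separating them costs at least $2^{2ke}=\Omega(n^k)$. ∎

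## 4 Adaptive permutation-equivariant graph networks

The construction of the contexts ignores node labels and has no trainable parameters. To obtain a network on a nowhere dense class, keep the tables of attempt $\ell_0$ and replace the colors in (2) by real vectors. Each multiset $\{\!\{x_1,\dots,x_m\}\!\}$ becomes $\sum_i g(x_i)$, where $g$ is a multi-layer perceptron shared by the rows of that table. A final perceptron reads the output. We call this a *$(k,L)$-adaptive network*. It is equivariant, has constant depth, and uses $O(n^\varepsilon(n+|Q|))$ feature vectors and messages.

**Theorem 4.** Let $\mathcal C$ be nowhere dense. Consider the graphs in $\mathcal C$ with at most $n$ nodes and with labels in a compact subset of $\mathbb R^m$. Let $f$ be a real function on these graphs that is continuous in the labels and is determined by the multiset of $C^k_L$-colors. Then $(k,L)$-adaptive networks approximate $f$ uniformly. The same holds for continuous functions of a graph and a $k$-tuple $\mathbf v$ that are determined by $C^k_L(\mathbf v)$.

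*Proof.* The inputs form a compact space $\Omega$, with one part for each unlabeled graph and, in the second case, each tuple. The tables are fixed on each part, and all multisets in (2) have size at most some $t$.

A multiset of at most $t$ vectors is determined by the sums of all monomials of degree at most $t$. Using these monomials in place of each $g$ gives a continuous map $\Phi$ on $\Omega$ that determines the output of the algorithm. By Theorem 1, we have $f=\hat f\circ\Phi$ for some function $\hat f$. A continuous surjection between compact metric spaces is a quotient map, so $\hat f$ is continuous on $\Phi(\Omega)$.

Extend $\hat f$ continuously, and approximate it and the monomial maps by perceptrons on compact neighborhoods of their inputs. ∎

As in the corresponding theorems for dense networks [3, 4], the perceptrons may depend on $n$ and on the accuracy.

### 4.1 Tasks on nodes, links and tuples

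For node-level tasks, take $Q=\{(v,\dots,v):v\in V(G)\}$. The cost remains $O(n^{1+\varepsilon})$. For link or subgraph prediction, let $Q$ contain the candidate tuples, padded by repeating an entry. Each candidate adds $O(n^\varepsilon)$ to the cost and receives a representation at least as informative as its $C^k_L$-color.

The speed-up is not specific to the $k$-WL.

**Corollary 2.** Let $\Pi$ be any fixed tuple program that does not read $Q$ and has graph-level or node-level outputs. For every nowhere dense class $\mathcal C$ and every $\varepsilon>0$, some fixed program of cost $O(n^{1+\varepsilon})$ has the same outputs as $\Pi$ on $\mathcal C$.

*Proof.* Let $k\ge2$ bound the number of columns in $\Pi$. For each table, there is an $L$ such that the presence and color of a row are determined by the $C^k_L$-color of any $k$-tuple containing that row in prescribed distinct positions. This follows by induction. Maps, joins and unions need no further round, and aggregation needs one round for each column removed. Now apply Theorems 1 and 2, followed by one map that decodes the output. ∎

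## 5 Conclusion

For fixed depth, the cost of order-$k$ expressivity has only two regimes on subgraph-closed classes. On nowhere dense classes, tuples can be selected equivariantly so that the cost is almost linear for every $k$. On all other classes, the dense cost $n^k$ is optimal for every $k\ge3$ once the depth is large enough.

The results have three limitations. The constants in the upper bound grow very quickly with $k$ and $L$, and we make no empirical claim. The colors are computed in almost linear time, but Theorem 4 and Corollary 2 do not bound the work needed to decode a prescribed function from them. Finally, the lower bound concerns computation on tuples of nodes. It does not cover random identifiers, or pooling that turns sets of nodes into new objects. Determining how far equivariant pooling moves the boundary is a natural next question.

## References

1. C. Morris et al. Weisfeiler and Leman go neural: Higher-order graph neural networks. AAAI 2019.
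2. K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? ICLR 2019.
3. H. Maron, H. Ben-Hamu, H. Serviansky, Y. Lipman. Provably powerful graph networks. NeurIPS 2019.
4. W. Azizian, M. Lelarge. Expressive power of invariant and equivariant graph neural networks. ICLR 2021.
5. C. Morris, G. Rattan, S. Kiefer, S. Ravanbakhsh. SpeqNets: Sparsity-aware permutation-equivariant graph networks. arXiv:2203.13913, 2022.
6. C. Morris, G. Rattan, P. Mutzel. Weisfeiler and Leman go sparse. NeurIPS 2020.
7. L. Zhao et al. A practical, progressively-expressive GNN. NeurIPS 2022.
8. P. Barceló, F. Geerts, J. Reutter, M. Ryschkov. Graph neural networks with local graph parameters. NeurIPS 2021.
9. M. Grohe. *Descriptive Complexity, Canonisation, and Definable Graph Structure Theory.* Cambridge University Press, 2017.
10. R. Dimitrov, Z. Zhao, R. Abboud, İ. Ceylan. PlanE: Representation learning over planar graphs. NeurIPS 2023.
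11. A. García, P. Montealegre, M. Ríos-Wilson, J. Valenzuela. The Weisfeiler–Leman dimension of planar graphs is two. arXiv:2612.02788, 2026.
12. L. Hella, L. Libkin, J. Nurmonen, L. Wong. Logics with aggregate operators. J. ACM, 2001.
13. M. Grohe, P. Schweitzer, D. Wiebking. Deep Weisfeiler Leman. SODA 2021.
14. M. Grohe, S. Kreutzer, S. Siebertz. Deciding first-order properties of nowhere dense graphs. J. ACM, 2017.
15. M. Grohe, N. Schweikardt. First-order query evaluation with cardinality conditions. PODS 2018.
16. P. Ohlmann, M. Pilipczuk, W. Przybyszewski, S. Toruńczyk. Canonical decompositions in monadically stable and bounded shrubdepth graph classes. ICALP 2023.
17. D. Spielman, S.-H. Teng. A local clustering algorithm for massive graphs and its application to nearly linear time graph partitioning. SIAM J. Comput., 2013.
18. L. Barenboim, M. Elkin. Sublogarithmic distributed MIS algorithm for sparse graphs using Nash-Williams decomposition. Distributed Computing, 2010.
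19. M. Pilipczuk, S. Siebertz, S. Toruńczyk. Parameterized circuit complexity of model-checking on sparse structures. LICS 2018.
20. J. Nešetřil, P. Ossona de Mendez. *Sparsity: Graphs, Structures, and Algorithms.* Springer, 2012.
21. Z. Dvořák. On recognizing graphs by numbers of homomorphisms. J. Graph Theory, 2010.
22. H. Dell, M. Grohe, G. Rattan. Lovász meets Weisfeiler and Leman. ICALP 2018.
23. M. Grohe. Counting bounded tree depth homomorphisms. LICS 2020.
24. E. Fluck, T. Seppelt, G. L. Spitzer. Going deep and going wide: Counting logic and homomorphism indistinguishability over graphs of bounded treedepth and treewidth. CSL 2024.
25. Lower bounds for the Weisfeiler–Leman algorithm via implicit parity systems. arXiv:2612.37711, 2026.
26. OpenAI. Unconditional time lower bounds for Weisfeiler–Leman equivalence. Preprint, github.com/openai/math, 2026.
27. J. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. Combinatorica, 1992.
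28. D. Roberson. Oddomorphisms and homomorphism indistinguishability over graphs of bounded degree. Preprint, 2022.
29. D. Marx. Can you beat treewidth? Theory of Computing, 2010.
30. A. Fan, P. Koutris, H. Zhao. The fine-grained complexity of Boolean conjunctive queries and sum-product problems. ICALP 2023.
31. A. Blass, Y. Gurevich, S. Shelah. Choiceless polynomial time. Ann. Pure Appl. Logic, 1999.
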